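\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\grad}{grad}

\title[Subgradient Methods for Medians and Means]{Subgradient Methods for Medians and Means on Manifolds with Unbounded Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how far the lower curvature bound in the theory of the Riemannian subgradient method can be relaxed for the objectives $\sum_i w_i\,d(\cdot,a_i)^p$, $p\ge1$, which define medians and means. On Hadamard surfaces no bound is needed. In a fixed dimension $n\ge3$, consider the Hadamard manifolds whose curvature at large distance $r$ from a base point is at least $-\kappa(r)^2$, with $\kappa$ nondecreasing. The method approaches the solution set on all of them, for all such objectives and all non-summable diminishing steps, if and only if $\liminf_{r\to\infty}\kappa(r)/\log r<\infty$. For steps that are also square-summable, the exact condition is $\int^\infty(\log r)/\kappa(r)\,dr=\infty$. If the curvature is at most $-1$, then $r$ replaces $\log r$ in both conditions. The counterexamples need only two data points. Under the linear curvature growth proposed by Bento, Cruz Neto, Lopes and Melo, the steps $(k+1)^{-\alpha}$, $0<\alpha\le1$, always succeed for these objectives in dimension $n\ge3$ exactly when $\alpha\ge1/3$. Without a lower curvature bound, every prescribed non-summable step sequence, constant-step gradient descent and Polyak's rule each diverge on some three-dimensional manifold from some starting point, both for two distance functions and for two Busemann functions.
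\end{abstract}

\maketitle

\section{Introduction}

Given a convex function $f$ on Euclidean space, the normalized subgradient method computes
\[
x^{k+1}=x^k-\lambda_k\,g^k/\|g^k\|,\qquad g^k\in\partial f(x^k).
\]
Let $S$ be the set of minimizers of $f$. Shepilov \cite{Shepilov} proved that $d(x^k,S)\to0$ when $S$ is nonempty and bounded and
\begin{equation}\tag{S1}\label{S1}
\lambda_k>0,\qquad \lambda_k\to0,\qquad \sum_k\lambda_k=\infty .
\end{equation}
The iterates converge to a minimizer if, in addition,
\begin{equation}\tag{S2}\label{S2}
\sum_k\lambda_k^2<\infty .
\end{equation}

On Riemannian manifolds, convergence under \eqref{S1} and \eqref{S2} was obtained for nonnegative curvature in \cite{FO}, and for curvature bounded below in \cite{Wang,FLP}. Bento, Cruz Neto, Lopes and Melo \cite{BCLM} studied \eqref{S1} alone on Hadamard manifolds with curvature bounded below. For nonempty bounded $S$ they prove an alternative: either $d(x^k,S)\to0$, or the iterates tend to infinity \cite[Corollary 3.8]{BCLM}. Their worked example is a sum of two Busemann functions. They close by asking whether the analysis extends to manifolds satisfying
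\begin{equation}\tag{LC}\label{LC}
\sec_x\ge-\bigl(A+B\,d(x,o)\bigr)
\end{equation}
for some point $o$ and constants $A,B\ge0$.

We ask how much curvature the method tolerates on the \emph{location functions}
\begin{equation}\label{loc}
f(x)=\sum_{i=1}^m w_i\,d(x,a_i)^p,\qquad w_i>0,\quad p\ge1 .
\end{equation}
Their minimizers are geometric medians for $p=1$ and Fr\'echet means for $p=2$. One might expect that no curvature bound is needed here. None is needed for a single summand, whose sublevel sets are horospherically convex \cite{LLN}. None is needed for the sum either, if the summands are processed one at a time \cite{Bacak,GLLN} or combined by a Fr\'echet-mean oracle \cite{CK}. The analyses of the ordinary step, taken along a subgradient of the whole sum, do use curvature bounds \cite{Yang,ATV}.

The lower bounds of \cite{CB,Cris,Wu} show that curvature affects complexity, but they concern finitely many queries to specially built objectives on hyperbolic space. We know of no earlier curvature condition shown to be necessary for convergence on \eqref{loc}.

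Let $\kappa$ be nondecreasing, and consider Hadamard manifolds with $\sec_x\ge-\kappa(d(x,o))^2$ outside a compact set. We prove the following.
\begin{enumerate}
\item[a.] In each dimension $n\ge3$, the method approaches $S$ for all such manifolds, location functions, starting points and admissible steps exactly under these conditions (Theorem \ref{thm:exact}):
\[
\begin{array}{l|c|c}
\text{steps} & \sec\le0 & \sec\le-1\\ \hline
\eqref{S1} & \liminf\limits_{r\to\infty}\kappa(r)/\log r<\infty & \liminf\limits_{r\to\infty}\kappa(r)/r<\infty\\[2mm]
\eqref{S1},\eqref{S2} & \int^\infty \frac{\log r}{\kappa(r)}\,dr=\infty & \int^\infty \frac{r}{\kappa(r)}\,dr=\infty
\end{array}
\]
\item[b.] Under \eqref{LC} and for $n\ge3$, the steps $(k+1)^{-\alpha}$, $0<\alpha\le1$, always succeed for location functions if and only if $\alpha\ge1/3$ (Corollary \ref{cor:LC}).
\item[c.] With no lower curvature bound and $n\ge3$, every step rule in a broad class fails on some manifold, from some starting point (Theorem \ref{thm:rules}). The class contains all prescribed non-summable sequences, constant-step gradient descent and Polyak's rule.
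\item[d.] On every Hadamard surface, \eqref{S1} gives $d(x^k,S)\to0$ for location functions. It gives $f(x^k)\to\min f$ for sums of two Busemann functions that attain their minimum (Theorem \ref{thm:surface}).
\end{enumerate}

In every counterexample the values $f(x^k)$ increase strictly to infinity. The objective can be $d(\cdot,a_+)^2+d(\cdot,a_-)^2$, so the method fails to find the midpoint of two points. It can also be a sum of two Busemann functions.

The main tool is a construction in which the objective is prescribed and the metric is designed. We bend the geodesics from an iterate to the two data points and leave the geodesic between them untouched. Three-dimensional warped metrics of unbounded curvature were used for a different problem by Ancona \cite{Ancona}; we use none of his results.

Section \ref{sec:pre} contains the geometric material and the construction. Section \ref{sec:method} proves convergence and then shows that the conditions are necessary. Section \ref{sec:concl} discusses the scope of the results.

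\section{Preliminaries}\label{sec:pre}

Throughout, $M$ is a Hadamard manifold with distance $d$ and closed balls $B[o,R]$, and $\sec_x$ stands for any sectional curvature at $x$. We refer to \cite{BH,Petersen} for the standard comparison theorems. Given a nondecreasing function $\kappa:[0,\infty)\to(0,\infty)$, we say that $M$ has \emph{curvature growth $\kappa$} if, for some $o\in M$,
\[
\sec_x\ge-\kappa(d(x,o))^2\qquad\text{for all $x$ outside a compact set.}
\]
We treat two classes of manifolds at once, and attach two functions to each:
\[
\begin{array}{lll}
\text{class I: all Hadamard manifolds,} & \omega(r)=\log r, & \psi(r)=\sqrt{1+r^2};\\[1mm]
\text{class II: those with }\sec\le-1, & \omega(r)=r, & \psi(r)=\cosh 2r .
\end{array}
\]

The following is a local form of \cite[Proposition 2.1]{BCLM}.

\begin{proposition}[Law of cosines]\label{prop:cos}
Assume that $\sec\ge-\bar\kappa^2$ on $B[o,R]$, with $\bar\kappa>0$. Let $r=d(x,o)>0$ and $0<\lambda\le R-r$. Let $s\in T_xM$ be a unit vector making the angle $\theta$ with $\exp_x^{-1}o$. Then
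\[
\cosh\bigl(\bar\kappa\,d(\exp_x\lambda s,o)\bigr)\le\cosh\bar\kappa r\,\cosh\bar\kappa\lambda-\sinh\bar\kappa r\,\sinh\bar\kappa\lambda\,\cos\theta .
\]
\end{proposition}

\begin{proof}
By Hessian comparison on $B[o,R]$, the function $y(t)=\cosh(\bar\kappa\,d(\exp_xts,o))$ satisfies $y''\le\bar\kappa^2y$ on $[0,\lambda]$. Hence $y(\lambda)\le y(0)\cosh\bar\kappa\lambda+\bar\kappa^{-1}y'(0)\sinh\bar\kappa\lambda$.
\end{proof}

\subsection{Convex Analysis}

For a convex function $f:M\to\mathbb R$ we write $f^*=\inf f$ and $S=\arg\min f$. A vector $g\in T_xM$ belongs to $\partial f(x)$ if
\[
f(y)\ge f(x)+\langle g,\exp_x^{-1}y\rangle\qquad\text{for all }y\in M .
\]
Subgradients are bounded on bounded sets.

The Busemann function of a unit-speed ray $\gamma$ is $b(x)=\lim_{t\to\infty}(d(x,\gamma(t))-t)$. We use three standard facts \cite[Chapter II.8]{BH}, \cite{EO}.
\begin{itemize}
\item The function $b$ is convex and $C^1$, with gradient of norm one.
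\item The vector $-\grad b(x)$ is the initial velocity of the unique ray from $x$ asymptotic to $\gamma$.
\item If $y_j$ tends to the endpoint of $\gamma$ in the cone topology, then $d(x,y_j)-d(x',y_j)\to b(x)-b(x')$.
\end{itemize}

A location function is convex, and its set $S$ is nonempty and compact. Far from the data, its descent direction is almost radial.

\begin{lemma}\label{lem:angle}
Let $f$ be as in \eqref{loc}, let $o\in M$, and let $D=\max_id(o,a_i)$. If $r=d(x,o)>D$, then $-\grad f(x)$ is a nonzero positive combination of the vectors $\exp_x^{-1}a_i$. It makes an acute angle $\theta$ with $\exp_x^{-1}o$. Moreover, $\sin\theta\le D/r$ in class I, and $\sin\theta\le\sinh D/\sinh r$ in class II.
\end{lemma}

\begin{proof}
We have $-\grad f(x)=p\sum_iw_id(x,a_i)^{p-2}\exp_x^{-1}a_i$. Compare the triangle $x,o,a_i$ with the Euclidean plane in class I, and with the hyperbolic plane in class II. This gives the stated angle bound for each $\exp_x^{-1}a_i$. A circular cone with acute half-angle is convex and contains no line, so the sum is nonzero and obeys the same bound.
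\end{proof}

\subsection{Steering the gradient}

Fix a class, and let $\Pi$ be the plane with metric $dr^2+\psi(r)^2dz^2$. Let $a_\pm=(0,\pm1)$. We consider two pairs of functions on $\Pi$, written for $r\ge0$:
\[
\text{(P1)}\quad u_\pm=d_\Pi(\cdot,a_\pm),\qquad\qquad
\text{(P2)}\quad u_\pm(r,z)=\int_0^r\sqrt{1-\psi(\rho)^{-2}}\,d\rho\mp z .
\]
These functions have gradients of norm one, except at $a_\pm$ in (P1), and $u_-(r,z)=u_+(r,-z)$. Put $U(r)=u_\pm(r,0)$.

\begin{lemma}\label{lem:model}
There is $c_1>0$ such that $\partial_ru_\pm\ge c_1$ and $\mp\partial_zu_\pm\ge c_1$ on the set $\{r\ge2,\ |z|\le1/2\}$. On this set the partial derivatives of $u_\pm$ of orders one to three are bounded.
\end{lemma}

\begin{proof}
For (P2) this is clear. For (P1), consider the unit-speed geodesic that leaves $a_+$ into $r>0$ with Clairaut constant $\psi^2\dot z=-c$, where $0<c<1$. It reaches radius $r$ at height $1-Z(r,c)$, where
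\[
Z(r,c)=\int_0^r\frac{c\,d\rho}{\psi(\rho)\sqrt{\psi(\rho)^2-c^2}} .
\]
Along this geodesic, $du_+=\sqrt{1-c^2\psi^{-2}}\,dr-c\,dz$.

The function $Z$ increases in both variables. As $c\to0$, it tends to zero uniformly in $r$, because $\int_0^\infty\psi^{-2}<\infty$. As $c\to1$, we have $Z(2,c)\to\infty$, because $\psi(\rho)^2-1=O(\rho^2)$ near zero. Hence, on the given set, the equation $Z(r,c)=1-z$ has a unique solution $c(r,z)$, with values in a compact interval $J\subset(0,1)$.

On $[2,\infty)\times J$, each partial derivative of $Z$ is bounded and $\partial_cZ$ is bounded away from zero. By implicit differentiation, $c(r,z)$ has bounded derivatives. The formula for $du_+$ now gives the claims for $u_+$, and those for $u_-$ follow by symmetry.
\end{proof}

All our counterexamples come from the next theorem.

\begin{theorem}\label{thm:key}
There is an absolute constant $C_0\ge2$ with the following property. Fix a class, one of the pairs (P1) and (P2), and $n\ge3$. Let $\lambda_k>0$ and $r_0\ge3$, define
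\begin{equation}\label{radii}
r_{k+1}=\max\{r_k+\lambda_k/2,\ \lambda_k-r_k\},
\end{equation}
and assume that $r_k\to\infty$. Put $\ell_k=\frac18\min\{1,\lambda_{k-1},\lambda_k\}$, with $\lambda_{-1}=1$. Let $2\le q_0\le q_1\le\cdots$ satisfy
\begin{equation}\label{qcond}
q_k\ell_k\ge C_0\log\bigl(\psi(r_k)\,q_k\bigr)\qquad\text{for all }k .
\end{equation}
Then there are an $n$-dimensional manifold $M$ in the class, points $o,x^0,x^1,\ldots$ of $M$, unit vectors $s^k\in T_{x^k}M$ and functions $v_\pm$ on $M$ such that:
\begin{itemize}
\item[(i)] $\sec\ge-2q_k^2$ on $B[o,r_k/2]$, for every $k$;
\item[(ii)] for (P1), $v_\pm$ are the distances from two points at distance $2$ from each other; for (P2), they are Busemann functions and $\min(v_++v_-)=0$;
\item[(iii)] for every $k$,
\[
v_\pm(x^k)=U(r_k),\quad \grad(v_++v_-)(x^k)=-2U'(r_k)s^k,\quad x^{k+1}=\exp_{x^k}(\lambda_ks^k).
\]
\end{itemize}
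\end{theorem}

\begin{proof}
Put $N_k=\psi(r_k)q_k$. Since $N_k>e$, condition \eqref{qcond} gives $q_k\ell_k\ge2$. We take $n=3$ until the last step.

\smallskip
\emph{Step 1: the background metric.}
The intervals $I_k=[r_k-2\ell_k,r_k+\ell_k]$ are disjoint, since $\ell_k+2\ell_{k+1}<\lambda_k/2$. Choose a smooth nondecreasing function $q$ with $q=q_0$ on $[0,r_0]$ and $q=q_k$ on $I_k$. Define $\phi$ and $h$ by
\[
\phi''=q^2\phi,\qquad \phi(0)=0,\qquad \phi'(0)=1,\qquad h=\phi'/\phi .
\]
Comparison in the Riccati equation $h'=q^2-h^2$ gives
\begin{align}
2\coth2r&\le h(r)\le q(r)\coth2r &&(r>0),\label{h1}\\
h(r)&\ge q_k\tanh(q_k\ell_k)\ge q_k/2 &&(r\ge r_k-\ell_k).\label{h2}
\end{align}
On $\mathbb R^3$, with cylindrical coordinates $(r,\xi,z)$ and origin $o$, consider the smooth complete metric
\[
G_0=dr^2+\phi(r)^2d\xi^2+\psi(r)^2dz^2 .
\]
Its curvature operator is diagonal in the coordinate frame, with entries $-q^2$, $-\psi''/\psi$ and $-h\psi'/\psi$. Here $\psi''/\psi$ equals $\psi^{-4}$ in class I and $4$ in class II. In both classes, \eqref{h1} gives $\psi''/\psi\le h\psi'/\psi\le2q\le q^2$. Therefore
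\begin{equation}\label{K0}
-q(r)^2\le\sec^{G_0}\le-\psi''/\psi\le-\psi^{-4}.
\end{equation}

The planes containing the $z$-axis are totally geodesic copies of $\Pi$. We regard $u_\pm$ as functions on $\mathbb R^3$ that do not depend on $\xi$. For (P1) they are the $G_0$-distances from the points $a_\pm$ of the axis.

\smallskip
\emph{Step 2: an escaping polygon.}
Let $\Sigma=\{z=0\}$, with the metric $dr^2+\phi^2d\xi^2$. Choose $x^0\in\Sigma$ at radius $r_0$, and suppose that $x^k\in\Sigma$ has been chosen at radius $r_k$. Consider the geodesic of $\Sigma$ that leaves $x^k$ with velocity
\[
s(\theta)=-\cos\theta\,\partial_r+\sin\theta\,\phi(r_k)^{-1}\partial_\xi .
\]
For $0<\theta<\pi$, its radius satisfies $\ddot r=h(r)(1-\dot r^2)$. Thus $\dot r=\tanh\tau$, where $\dot\tau=h(r)$ and $\tau(0)=\log\tan(\theta/2)$.

Put $H=q_k/2$, and define $\bar\theta$ by $\tan(\bar\theta/2)=e^{-H\ell_k}$. Take $\theta=\bar\theta$. As long as $r\ge r_k-\ell_k$, \eqref{h2} gives $\tau(t)\ge H(t-\ell_k)$, and hence
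\[
r(t)\ge r_k+\frac1H\log\frac{\cosh H(t-\ell_k)}{\cosh H\ell_k}>r_k-\ell_k .
\]
So this estimate holds for all $t\ge0$. Since $H\ell_k\ge1$, it yields
\[
r(\lambda_k)\ge r_k+\lambda_k-2\ell_k-\frac{\log2}{H}\ge r_k+\lambda_k-3\ell_k>r_k+\lambda_k/2 .
\]

For $\theta=0$, the radius at time $\lambda_k$ is $|r_k-\lambda_k|$. If $r_{k+1}=\lambda_k-r_k$, take $\theta_k=0$. Otherwise $|r_k-\lambda_k|<r_{k+1}=r_k+\lambda_k/2$, and continuity gives an angle $\theta_k\in(0,\bar\theta)$ for which the radius at time $\lambda_k$ is $r_{k+1}$. Let $s^k=s(\theta_k)$, and let $x^{k+1}$ be the point reached. By \eqref{qcond},
\begin{equation}\label{tilt}
0\le\theta_k\le2e^{-q_k\ell_k/2}\le2N_k^{-C_0/2}.
\end{equation}

\smallskip
\emph{Step 3: tilting the gradients.}
In this step $C$ denotes absolute constants, independent of $k$ and $C_0$. By \eqref{tilt}, any finite list of requirements of the form $C\theta_kN_k^C\le1$ holds for all $k$ once $C_0$ is large. We fix $C_0$ so that those used below hold.

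Near $x^k$ use the coordinates $\bar r=r-r_k$, $y=\phi(r_k)(\xi-\xi(x^k))$ and $z$. Let
\[
E_k=\{|\bar r|,|y|,|z|\le1/(2q_k)\}.
\]
These cubes are disjoint and locally finite. They lie in the region of Lemma \ref{lem:model}, and $r\in I_k$ on $E_k$. On $E_k$ we have
\[
G_0=d\bar r^2+\bigl(\phi/\phi(r_k)\bigr)^2dy^2+\psi^2dz^2,
\]
with $0<h\le2q_k$, $\phi''/\phi=q_k^2$, $e^{-1}\le\phi/\phi(r_k)\le e$ and $\psi\le2\psi(r_k)$. Hence the coefficients of $G_0$ and $G_0^{-1}$ have $C^2$ norm at most $CN_k^2$ in these coordinates.

Fix an even smooth function $\zeta$, supported in $(-1,1)$ and equal to $1$ near zero. Define $\eta=0$ outside the cubes, and on $E_k$ let
\[
\eta=U'(r_k)\bigl((\cos\theta_k-1)\,\bar r-\sin\theta_k\,y\bigr)\,\zeta(2q_k\bar r)\,\zeta(2q_ky)\,\zeta(2q_kz).
\]
Then $\|\eta\|_{C^3(E_k)}\le C\theta_kq_k^2$, and $\eta$ is even in $z$. Put $v_\pm=u_\pm+\eta$. The function $\eta$ has been chosen so that
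\begin{equation}\label{jet}
v_\pm(x^k)=U(r_k),\qquad \grad_\Sigma(v_\pm|_\Sigma)(x^k)=-U'(r_k)s^k .
\end{equation}

We now change the metric so that both $v_+$ and $v_-$ have gradients of norm one. Let $G=G_0$ outside the cubes, and on $E_k$ let
\[
G^{-1}=G_0^{-1}+\mu\,\partial_z\otimes\partial_z+\nu\,(\partial_z\otimes\partial_r+\partial_r\otimes\partial_z).
\]
By Lemma \ref{lem:model} and the bound on $\eta$, we have $\partial_rv_\pm\ge c_1/2$ and $\mp\partial_zv_\pm\ge c_1/2$ on $E_k$. The two equations $G^{-1}(dv_\pm,dv_\pm)=1$ are therefore equivalent to
\begin{equation}\label{system}
\mu\,\partial_zv_\pm+2\nu\,\partial_rv_\pm=-\frac{2G_0^{-1}(du_\pm,d\eta)+G_0^{-1}(d\eta,d\eta)}{\partial_zv_\pm}.
\end{equation}
The determinant of this linear system is
\[
2(\partial_zv_+\,\partial_rv_--\partial_zv_-\,\partial_rv_+)\le-c_1^2 .
\]
So it has a unique solution $(\mu,\nu)$, which is smooth and vanishes off the support of $\eta$. By Cramer's rule and the bounds above, $\mu$ and $\nu$ have $C^2$ norm at most $C\theta_kN_k^C$. It follows that $G$ is a smooth metric with
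\[
\tfrac12G_0\le G\le2G_0,\qquad \|G-G_0\|_{C^2(E_k)}\le C\theta_kN_k^C .
\]

Fix a plane at a point of $E_k$, with a basis that is orthonormal for the Euclidean structure of the coordinates. Its sectional curvature is a quotient. The numerator is a polynomial in the coefficients of the metric, their derivatives of order at most two, and the coefficients of the inverse metric. The denominator is a Gram determinant, which is at least $1/C$ for both metrics. Thus, on $E_k$,
\[
|\sec^G-\sec^{G_0}|\le C\theta_kN_k^C\le\tfrac12\psi^{-4}.
\]
Together with \eqref{K0}, this gives $-2q(r)^2\le\sec^G\le-\psi''/(2\psi)$ everywhere. Hence $M=(\mathbb R^3,G)$ is a Hadamard manifold in the chosen class. Since $d(x,o)\ge r(x)/2$, assertion (i) holds.

\smallskip
\emph{Step 4: proof of (ii) and (iii).}
Let $\sigma$ be the reflection $z\mapsto-z$. We have $v_-=v_+\circ\sigma$, so $(\mu\circ\sigma,-\nu\circ\sigma)$ also solves \eqref{system}. By uniqueness, $\mu$ is even and $\nu$ is odd in $z$. Consequently $\sigma$ is an isometry of $G$, and its fixed set $\Sigma$ is totally geodesic.

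On $\Sigma$ we have $\nu=0$, so $G$ and $G_0$ induce the same metric there. The segments of Step 2 are thus geodesics of $M$. The function $v_++v_-$ is $\sigma$-invariant, so its gradient along $\Sigma$ is tangent to $\Sigma$. Now \eqref{jet} gives (iii).

Consider (P1). The function $v_+$ vanishes at $a_+$. Elsewhere it is smooth, has gradient of norm one, and is positive, since $u_+\ge2$ and $|\eta|\le1$ on the cubes. It is therefore $1$-Lipschitz, and $v_+\le d(\cdot,a_+)$. The integral curve of $-\grad v_+$ from $x$ cannot be continued beyond time $v_+(x)$. By completeness it converges to a point, and this point must be $a_+$. Hence $d(x,a_+)\le v_+(x)$. So $v_\pm=d(\cdot,a_\pm)$, and $d(a_+,a_-)=u_+(a_-)=2$.

Consider (P2). Now $v_+$ is smooth everywhere, with gradient of norm one, so the integral curves of $-\grad v_+$ are geodesics. Along such a curve $v_+\to-\infty$, which forces $z\to+\infty$. In the region $z>1$ we have $G=G_0$ and $v_+=u_+$. There $\dot r=-\sqrt{1-\psi^{-2}}\le0$, and so $z=t+O(1)$. Every such curve is therefore asymptotic to the upper half of the axis.

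It follows that $v_+$ has the same gradient as the Busemann function of this ray. Both vanish at $o$, so they coincide. The same holds for $v_-$ and the lower half of the axis. The convex function $v_++v_-$ and its gradient vanish at $o$, so its minimum is zero.

\smallskip
\emph{Step 5: higher dimensions.}
Replace $(M,G)$ by the warped product $\mathbb R\times M$ with metric $dt^2+\cosh^2t\;G$. By the curvature formula for warped products \cite{BO}, each sectional curvature at $(t,x)$ is a convex combination of $-1$ and a sectional curvature of $M$ at $x$. The projection to $M$ is $1$-Lipschitz. Hence the class and assertion (i) are preserved.

The slice $\{0\}\times M$ is totally geodesic. Take the distance or Busemann functions of the same two points or rays. They restrict to $v_\pm$ on the slice, and their gradients there are tangent to it. So (ii) and (iii) are preserved too. Repeating this step gives every $n\ge3$.
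\end{proof}

\section{Subgradient Method}\label{sec:method}

\subsection{Method}

For a convex function $f$ on $M$ we study the same iteration as \cite{BCLM}.

\medskip
\noindent\textbf{Subgradient Method (SM)}\\
\textbf{Step 0:} Take $x^0\in M$ and put $k=0$.\\
\textbf{Step 1:} Take $g^k\in\partial f(x^k)$. Stop if $g^k=0$.\\
\textbf{Step 2:} Put $s^k=-g^k/\|g^k\|$ and $x^{k+1}=\exp_{x^k}(\lambda_ks^k)$. Increase $k$ by one and go to Step 1.
\medskip

We say that (SM) \emph{succeeds} if it stops, necessarily at a minimizer, or if $d(x^k,S)\to0$. We say that it \emph{escapes} if $f(x^k)$ increases strictly to infinity and $d(x^k,S)\to\infty$. In the convergence statements we assume that it does not stop.

\subsection{Convergence analysis}

Bounded sequences need no global curvature bound. The following lemma is a local version of \cite[Theorems 3.5 and 3.10]{BCLM}, and its proof is the usual quasi-Fej\'er argument.

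\begin{lemma}\label{lem:bounded}
Assume that $S\ne\emptyset$, that \eqref{S1} holds, and that $\{x^k\}$ is bounded. Then $d(x^k,S)\to0$. If \eqref{S2} also holds, then $\{x^k\}$ converges to a point of $S$.
\end{lemma}

\begin{proof}
Take a closed ball containing the iterates and their projections onto $S$, and let $L\ge\sup_k\|g^k\|$. The function $d^2$ is smooth on $M\times M$. Taylor's formula and the subgradient inequality therefore give a constant $C$ such that
\begin{equation}\label{fejer}
d(x^{k+1},\bar x)^2\le d(x^k,\bar x)^2-\frac{2\lambda_k}{L}\bigl(f(x^k)-f^*\bigr)+C\lambda_k^2
\end{equation}
for every $\bar x\in S$ in the ball.

Let $\varepsilon>0$. By compactness, there is $c>0$ such that $f(x^k)-f^*\ge c$ whenever $d(x^k,S)\ge\varepsilon$. For large $k$ of this kind, \eqref{fejer} gives
\[
d(x^{k+1},S)^2\le d(x^k,S)^2-c\lambda_k/L .
\]
For the other indices, $d(x^{k+1},S)\le\varepsilon+\lambda_k$. By \eqref{S1}, $\limsup_k d(x^k,S)\le\varepsilon$. Under \eqref{S2}, inequality \eqref{fejer} shows that $d(x^k,\bar x)$ converges. We conclude by taking $\bar x$ to be a cluster point.
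\end{proof}

Suppose now that $M$ has curvature growth $\kappa$. Replacing $\kappa$ by its maximum with a constant, we may assume that $\kappa\ge1$ and that the curvature bound holds everywhere. This does not affect the conditions on $\kappa$ in Theorem \ref{thm:conv}. In this subsection we write $\rho_k=d(x^k,o)$.

\begin{proposition}\label{prop:step}
Let $M$ belong to class I or II and have curvature growth $\kappa$, normalized as above. Let $f$ be a location function. There is $R_0\ge3$ such that $\rho_{k+1}\le\rho_k$ whenever
\[
\rho_k\ge R_0,\qquad\lambda_k\le1,\qquad\lambda_k\,\kappa(\rho_k+1)\le\omega(\rho_k).
\]
\end{proposition}

\begin{proof}
Put $r=\rho_k$ and $\bar\kappa=\kappa(r+1)$. Let $\theta$ be the angle between $s^k$ and $\exp_{x^k}^{-1}o$. By Proposition \ref{prop:cos},
\[
\frac{\cosh\bar\kappa\rho_{k+1}-\cosh\bar\kappa r}{\cosh\bar\kappa r\,\sinh\bar\kappa\lambda_k}\le\tanh\frac{\bar\kappa\lambda_k}{2}-\tanh(\bar\kappa r)\cos\theta .
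\]
For large $r$, Lemma \ref{lem:angle} gives $1-\cos\theta\le\sin^2\theta\le Ce^{-2\omega(r)}$, where $C$ depends only on $D$. Also $\tanh\bar\kappa r\ge1-2e^{-2r}\ge1-2e^{-2\omega(r)}$. On the other hand,
\[
\tanh\frac{\bar\kappa\lambda_k}{2}\le\tanh\frac{\omega(r)}2\le1-e^{-\omega(r)} .
\]
The right-hand side of the first display is thus at most $(C+2)e^{-2\omega(r)}-e^{-\omega(r)}$, which is negative for large $r$.
\end{proof}

\begin{theorem}\label{thm:conv}
Let $M$ belong to class I or II and have curvature growth $\kappa$. Let $f$ be a location function, and assume \eqref{S1}.
\begin{itemize}
\item[(i)] If $\liminf_{r\to\infty}\kappa(r)/\omega(r)<\infty$, then $d(x^k,S)\to0$.
\item[(ii)] If $\int_2^\infty\omega(r)/\kappa(r)\,dr=\infty$ and \eqref{S2} holds, then $\{x^k\}$ converges to a point of $S$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:bounded}, it suffices to bound $\rho_k$.

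(i) There are a constant $C\ge1$ and arbitrarily large numbers $R$ with $\kappa(R)\le C\omega(R-2)$. Choose $k_0$ such that $\lambda_k\le1/C$ for $k\ge k_0$. Then choose such an $R$ with $R\ge\max\{R_0,\rho_{k_0}\}+2$.

We show by induction that $\rho_k\le R-1$ for $k\ge k_0$. If $\rho_k\le R-2$, then $\rho_{k+1}\le R-1$. If $R-2<\rho_k\le R-1$, then
\[
\lambda_k\kappa(\rho_k+1)\le\kappa(R)/C\le\omega(\rho_k),
\]
and Proposition \ref{prop:step} gives $\rho_{k+1}\le\rho_k$.

(ii) The nondecreasing function
\[
\Theta(r)=\int_{R_0}^{\max\{r,R_0\}}\frac{\omega(t)}{\kappa(t+1)}\,dt
\]
is unbounded. Let $k$ be so large that $\lambda_k\le1$. If $\rho_k<R_0$, then $\Theta(\rho_{k+1})\le\Theta(R_0+1)$. If $R_0\le\rho_k<\rho_{k+1}$, Proposition \ref{prop:step} forces $\omega(\rho_k)<\lambda_k\kappa(\rho_k+1)$. In that case
\[
\Theta(\rho_{k+1})-\Theta(\rho_k)\le\lambda_k\frac{\omega(\rho_k+1)}{\kappa(\rho_k+1)}\le2\lambda_k^2 .
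\]
Thus $\max\{\Theta(\rho_k),\Theta(R_0+1)\}$ increases by at most $2\lambda_k^2$ at each step. By \eqref{S2} it is bounded, and so is $\rho_k$.
\end{proof}

On a surface, a geodesic that starts between two others stays between them, and this replaces the curvature bound. Dimension two plays a related role in the analysis of gradient descent in \cite{ATV}.

\begin{theorem}\label{thm:surface}
Let $M$ be any Hadamard surface, and assume \eqref{S1}.
\begin{itemize}
\item[(i)] If $f$ is a location function, then $d(x^k,S)\to0$. If \eqref{S2} also holds, then $\{x^k\}$ converges to a point of $S$.
\item[(ii)] If $f=b_++b_-$ is a sum of two Busemann functions and $S\ne\emptyset$, then $f(x^k)\to f^*$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $o$ and $D$ be as in Lemma \ref{lem:angle}, and suppose that $\rho_k>D$. The unit vectors at $x^k$ that point to $B[o,D]$ form a connected subset of an open half-circle, hence an arc. By Lemma \ref{lem:angle}, this arc contains $s^k$. So the ray from $x^k$ in the direction $s^k$ meets $B[o,D]$.

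If the step ends before the ray meets the ball, convexity gives $\rho_{k+1}\le\rho_k$. Otherwise $\rho_{k+1}\le D+\lambda_k$, and this also holds when $\rho_k\le D$. The sequence is therefore bounded, and Lemma \ref{lem:bounded} applies.

(ii) Take $\bar x\in S$. The gradients of $b_+$ and $b_-$ at $\bar x$ are opposite. Hence the geodesic $\gamma$ with $\gamma(0)=\bar x$ and $\gamma'(0)=-\grad b_+(\bar x)$ satisfies $b_\pm(\gamma(t))=b_\pm(\bar x)\mp t$. In particular, it lies in $S$.

Since $x^k\notin S$, the unit vectors from $x^k$ to the points $\gamma(t)$ lie in the open half-circle centered at $s^k$. As $t\to\pm\infty$ they tend to the distinct vectors $-\grad b_\pm(x^k)$, whose bisector is $s^k$. By continuity, the ray in the direction $s^k$ meets $\gamma$. There are two cases:
\begin{itemize}
\item[(1)] $x^{k+1}$ lies on a segment from $x^k$ to $\gamma$, and $f(x^{k+1})\le f(x^k)$;
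\item[(2)] the step crosses $\gamma$, and $f(x^{k+1})\le f^*+2\lambda_k$.
\end{itemize}
If (2) occurs infinitely often, then $f(x^k)\to f^*$. Otherwise we discard finitely many iterates and assume that (1) always occurs.

Let $\Delta$ be the closure of the union of the segments from $x^0$ to $\gamma$. It is the intersection of a convex angular sector at $x^0$ with a closed half-plane bounded by $\gamma$. So $\Delta$ is convex and contains $\gamma$, and by induction it contains all the iterates.

If the iterates are bounded, Lemma \ref{lem:bounded} applies. If not, there are indices $k_j\to\infty$ and points $y_j$ on segments $[x^0,\gamma(t_j)]$ such that $d(y_j,x^{k_j})\to0$ and $d(y_j,x^0)\to\infty$. Passing to a subsequence and using symmetry, we may assume that $t_j\to+\infty$. Then $y_j$ and $\gamma(t_j)$ both tend to $\gamma(+\infty)$. As $b_\pm$ are $1$-Lipschitz,
\begin{align*}
f(y_j)-f^*&\le d(y_j,\gamma(t_j))-t_j+d(y_j,\bar x)\\
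&=\bigl[d(x^0,\gamma(t_j))-d(\bar x,\gamma(t_j))\bigr]-\bigl[d(x^0,y_j)-d(\bar x,y_j)\bigr].
\end{align*}
Both brackets tend to $b_+(x^0)-b_+(\bar x)$. Thus $f(x^{k_j})\to f^*$, and monotonicity gives $f(x^k)\to f^*$.
\end{proof}

\subsection{Divergence and sharpness}

By a \emph{two-term objective} we mean
\[
f=d(\cdot,a_+)^p+d(\cdot,a_-)^p\quad(p\ge1),\qquad\text{or}\qquad f=b_++b_-,
\]
where $b_\pm$ are Busemann functions whose sum attains its minimum. Its \emph{type} specifies which of the two forms is used and, for the first, the exponent $p$.

In the setting of Theorem \ref{thm:key}, let $f=v_+^p+v_-^p$, with $p=1$ for (P2). Then $f^*=2$ for (P1) and $f^*=0$ for (P2). By assertion (iii) of that theorem,
\begin{equation}\label{data}
f(x^k)=2U(r_k)^p,\qquad\grad f(x^k)=-2p\,U(r_k)^{p-1}U'(r_k)\,s^k .
\end{equation}
So $\{x^k\}$ is the sequence generated by (SM) with the steps $\lambda_k$. Since $U'\ge c_1$ on $[2,\infty)$, the values increase strictly to infinity. Moreover $d(x^k,S)\to\infty$, because $S$ is compact for (P1) and $f$ is Lipschitz for (P2). Thus (SM) escapes.

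The values and gradient norms in \eqref{data} depend only on the radii. This lets us treat adaptive steps. A \emph{step rule} assigns a positive number $\lambda_k$ to each finite history
\[
\bigl(f(x^j)-f^*,\ \|g^j\|\bigr)\in(0,\infty)^2,\qquad 0\le j\le k .
\]
We call the rule \emph{non-summable} if $\sum_k\lambda_k=\infty$ for every infinite history that converges to a point of $(0,\infty)^2$. Examples, with $c>0$, are:
\begin{itemize}
\item any prescribed positive sequence with $\sum_k\lambda_k=\infty$;
\item gradient steps $\lambda_k=t_k\|g^k\|$, with $t_k>0$ and $\sum_kt_k=\infty$;
\item Polyak's steps $\lambda_k=c\,(f(x^k)-f^*)/\|g^k\|$;
\item the adaptive steps $\lambda_k=c\,\|g^k\|\bigl(\sum_{j\le k}\|g^j\|^2\bigr)^{-1/2}$.
\end{itemize}

\begin{theorem}\label{thm:rules}
Fix $n\ge3$, a non-summable step rule and a type. There are an $n$-dimensional Hadamard manifold with $\sec\le-1$, a two-term objective of that type and a starting point for which (SM) escapes.
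\end{theorem}

\begin{proof}
Use class II, the pair corresponding to the type, and $r_0=3$. Given $r_0,\dots,r_k$, let $\lambda_k$ be the step that the rule assigns to the history
\[
\bigl(2U(r_j)^p-f^*,\ 2p\,U(r_j)^{p-1}U'(r_j)\bigr),\qquad0\le j\le k .
\]
Define $r_{k+1}$ by \eqref{radii}. If the increasing sequence $\{r_k\}$ were bounded, the history would converge in $(0,\infty)^2$. Then $\sum_k\lambda_k=\infty$, contradicting $r_{k+1}-r_k\ge\lambda_k/2$. Hence $r_k\to\infty$.

Choose a nondecreasing sequence $q_k\ge2$ satisfying \eqref{qcond}, which is possible since $q/\log q\to\infty$. Apply Theorem \ref{thm:key}. By \eqref{data}, the rule receives exactly the history above, and (SM) escapes.
\end{proof}

We now show that the conditions of Theorem \ref{thm:conv} are exact.

\begin{theorem}\label{thm:exact}
Fix $n\ge3$, a class and a nondecreasing function $\kappa$. Consider all $n$-dimensional manifolds in the class with curvature growth $\kappa$, all location functions on them and all starting points.
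\begin{itemize}
\item[(i)] (SM) succeeds in all these cases, for all steps satisfying \eqref{S1}, if and only if
\[
\liminf_{r\to\infty}\frac{\kappa(r)}{\omega(r)}<\infty .
\]
\item[(ii)] (SM) succeeds in all these cases, for all steps satisfying \eqref{S1} and \eqref{S2}, if and only if
\[
\int_2^\infty\frac{\omega(r)}{\kappa(r)}\,dr=\infty .
\]
\end{itemize}
When either condition fails, for every type there is a corresponding example in which (SM) escapes on a two-term objective of that type.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{thm:conv}. If either condition fails, then $\omega(r)/\kappa(r)\to0$. For (ii), this follows from
\[
\frac{\omega(r-1)}{\kappa(r)}\le\int_{r-1}^r\frac{\omega(t)}{\kappa(t)}\,dt\longrightarrow0 .
\]
For $r\ge2$ put
\[
\bar q(r)=\min\Bigl\{\tfrac12\,\kappa\Bigl(\frac{r-1}2\Bigr),\ r^3\Bigr\},\qquad\lambda(r)=80\,C_0\,\frac{\omega(r)}{\bar q(r)} .
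\]
Then $\bar q$ is nondecreasing and $\lambda(r)\to0$. Choose $r_0\ge3$ such that $\bar q\ge2$ and $\lambda\le1$ on $[r_0,\infty)$. Define
\[
\lambda_k=\lambda(r_k),\qquad q_k=\bar q(r_k),\qquad r_{k+1}=r_k+\lambda_k/2 .
\]
This agrees with \eqref{radii}. The function $\lambda$ is bounded away from zero on bounded intervals, so $r_k\to\infty$ and \eqref{S1} holds.

We have $q_k\lambda_k=80C_0\,\omega(r_k)$. For $k\ge1$ we also have
\[
q_k\lambda_{k-1}\ge80C_0\,\omega(r_{k-1})\ge40C_0\,\omega(r_k).
\]
In both classes, $\log(\psi(r)r^3)\le5\omega(r)$ for $r\ge3$. Hence
\[
q_k\ell_k\ge5C_0\,\omega(r_k)\ge C_0\log\bigl(\psi(r_k)q_k\bigr),
\]
and Theorem \ref{thm:key} provides an example in which (SM) escapes.

To check the curvature growth, let $d(x,o)>r_0/2$, and choose $k\ge1$ with $r_{k-1}<2d(x,o)\le r_k$. Then $\sec_x\ge-2q_k^2$. Since $r_k-1\le r_{k-1}$,
\[
2q_k\le\kappa\bigl((r_k-1)/2\bigr)\le\kappa(d(x,o)).
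\]
This proves necessity in (i).

Finally, suppose that the integral in (ii) converges. Then so does $\int_3^\infty\omega(r)/\bar q(r-1)\,dr$, and
\[
\sum_k\lambda_k^2=2\sum_k(r_{k+1}-r_k)\lambda(r_k)\le160\,C_0\int_{r_0}^\infty\frac{\omega(r)}{\bar q(r-1)}\,dr<\infty .
\]
So the steps also satisfy \eqref{S2}.
\end{proof}

Condition \eqref{LC} corresponds to $\kappa(r)$ of order $\sqrt r$. In class I this satisfies the condition in (ii) but not the one in (i). The transition between the two occurs at the following exponent.

\begin{corollary}\label{cor:LC}
Let $n\ge3$ and $\lambda_k=(k+1)^{-\alpha}$, with $0<\alpha\le1$. If $\alpha\ge1/3$, then (SM) succeeds for every location function and starting point on every Hadamard manifold satisfying \eqref{LC}. If $\alpha<1/3$, then for every type there are an $n$-dimensional Hadamard manifold satisfying \eqref{LC}, a two-term objective of that type and a starting point for which (SM) escapes.
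\end{corollary}

\begin{proof}
Let $\alpha\ge1/3$, and take $\kappa(r)=\sqrt{1+A+Br}$. Since $\rho_k\le\rho_0+\sum_{j<k}\lambda_j$, the sequence $\lambda_k^2\rho_k$ is bounded. So is $\lambda_k\kappa(\rho_k+1)$. By Proposition \ref{prop:step}, $\rho_{k+1}\le\rho_k$ whenever $\rho_k$ exceeds a fixed constant. The iterates are therefore bounded, and Lemma \ref{lem:bounded} applies.

Let $\alpha<1/3$. Use class I and $r_0=3$, so that $r_k$ is of order $(k+1)^{1-\alpha}$. Take $q_k=Q(k+1)^{(1-\alpha)/2}$. Then
\[
q_k\ell_k=\frac Q8\,(k+1)^{(1-3\alpha)/2},\qquad\log\bigl(\psi(r_k)q_k\bigr)=O\bigl(\log Q+\log(k+2)\bigr).
\]
Thus \eqref{qcond} holds when $Q$ is large, and Theorem \ref{thm:key} gives an escaping sequence. Since $q_k^2=O(r_{k-1})$, assertion (i) of that theorem implies \eqref{LC}.
\end{proof}

\section{Conclusions}\label{sec:concl}

For medians and means, we have determined exactly how far the lower curvature bound of \cite{BCLM} can be relaxed. It can be removed on surfaces. In higher dimensions, Shepilov's steps allow curvature of order $-\log^2r$, while square-summable steps allow order $-r^2\log^4r$ but not $-r^2\log^{4+\varepsilon}r$. Under \eqref{LC}, Shepilov's steps can fail even on the midpoint problem. If $\sec\le-1$ is added to \eqref{LC}, they succeed for every location function.

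The counterexamples are worst-case statements. The manifold depends on the steps, and we prove escape from one starting point. Line searches, and rules whose steps become summable when the objective keeps increasing, are not covered by Theorem \ref{thm:rules}. For sums of two Busemann functions in dimension at least three, we have proved only the negative half of Theorem \ref{thm:exact}. Lemma \ref{lem:angle} does not apply to them, and their exact threshold may be different.

\end{document}
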